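# Memoryless Online Pricing with Unknown Time Discounting Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pricing mechanisms usually keep statistics for every candidate price. In this paper, we study *memoryless* mechanisms, whose next price depends only on the current price, the buyer's response and fresh randomness. Valuations lie in $[1,\bar v]$, follow an arbitrary unknown distribution, and are discounted over time in an unknown way. On a geometric price grid of ratio $1+\beta$, we prove that the best long-run competitive ratio of a memoryless mechanism is
$$1-(1+o(1))\sqrt{(1-1/\bar v)\,\beta\ln(1/\beta)}\qquad(\beta\to0).$$
We also show that $(2+o(1))(\ln\bar v-1+1/\bar v)\,\varepsilon^{-2}\ln(1/\varepsilon)$ states are necessary and sufficient for a finite-state mechanism to be $(1-\varepsilon)$-competitive. In contrast, Biased-UCB, the bandit mechanism originally proposed for this setting, has long-run ratio at most $1/\bar v+\beta$.

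## 1 Introduction

Posted prices are a standard way to sell data, software and ad impressions, and such goods often lose value as they age. Mao *et al.* [2018] model this by multiplying random valuations by an unknown discounting function. Their seller chooses among the prices $1,1+\beta,(1+\beta)^2,\dots$ and sees only whether each offer is accepted. They first examine *DescendUponRejection*, which lowers the price by one step after every rejection. With random valuations it sinks to the lowest price, because it mistakes low-value buyers for a discount. They therefore turn to *Biased-UCB*, which maintains statistics for every price.

In this paper, we ask whether any statistics are needed. DescendUponRejection remembers nothing except its current price. How much revenue can the best mechanism of this kind guarantee?

There are three challenges. The first is that the revenue curve may have many peaks, and the seller cannot record one peak while visiting another. The second is that there is only one state per price, so the seller cannot even count the responses to a price. Evidence must be pooled over neighboring prices, and the optimum can lie anywhere relative to a fixed grouping of them. The third is that the optimal revenue is unknown and falling, so no fixed threshold identifies a good price.

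We handle these challenges with Markov chains on prices whose stationary distributions favor windows of high revenue exponentially. Such a chain compares distant prices without recording either. We summarize our contributions as follows.

- First, we give a simple memoryless mechanism, *Zigzag*, with ratio $1-O(\sqrt{\beta\ln(1/\beta)})$ for all distributions and discounting functions. For unimodal revenue curves, a horizon polynomial in $1/\beta$ suffices.
- Second, we determine the optimal loss, including its leading constant, for memoryless mechanisms and for mechanisms with $N$ states. One construction, *Gauntlet*, attains both constants. The matching impossibility results use no discounting, so to first order unknown discounting costs no memory.
- Finally, we prove that in a stationary market Biased-UCB abandons every price that is rejected with probability above $\beta\bar v$. Its worst-case ratio is within $\beta$ of that of always posting the lowest price.

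The ratios are long-run quantities, as is customary for finite-memory learning. Outside the unimodal guarantee for Zigzag, our bounds on the required horizon are exponential.

## 2 Preliminaries

Fix $\bar v>1$. Asymptotic notation may hide dependence on $\bar v$. Let $\Lambda=\ln\bar v$, $h=\ln(1+\beta)$, $H=\lfloor\Lambda/h\rfloor$ and $\hat p_k=(1+\beta)^k$.

A random valuation $v\in[1,\bar v]$ has *demand curve* $S(p)=\Pr[v\ge p]$, revenue curve $R(p)=pS(p)$ and optimal revenue $R^*=\max_pR(p)\ge1$. A *market* is a sequence of independent valuations, one for each slot $t=1,\dots,T$, whose demand curves satisfy $S_1\ge S_2\ge\cdots$. It is *stationary* if these curves are equal.

The valuations $\max\{v_id_i(t),1\}$ of Mao *et al.* form a market when the buyers share a discounting function. They also do so when the pairs $(v_i,d_i)$ are i.i.d., as in that paper's experiments. We do not treat discounting functions assigned adversarially to individual buyers.

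Let $\mathrm{REV}$ be a mechanism's expected revenue, and let $\mathrm{OPT}=\sum_tR_t^*$ be the *ex ante* optimal revenue. The *competitive ratio* is
$$\rho=\liminf_{T\to\infty}\ \inf_{\text{markets}}\ \mathrm{REV}/\mathrm{OPT}.$$
Restricting the benchmark to grid prices changes it by a factor of at most $1+\beta$, which does not affect our asymptotics.

An *$N$-state mechanism* has $N$ states, each labeled with a price in $(0,\bar v]$. In each slot it offers the price of its current state. It then draws the next state from a distribution that depends only on the current state and the response. It has no clock and does not know $T$.

The mechanism is *memoryless* if its states carry distinct grid prices $\hat p_k$. We allow $k<0$ because this simplifies Zigzag. Gauntlet uses only $0\le k\le H$.

The following lemma reduces the design problem to stationary markets.

**Lemma 2.1.** *Suppose that, in every stationary market, an $N$-state mechanism has (i) a state that is reached from every state in expected time at most $\tau$, and (ii) stationary revenue at least $\rho_0R^*$ per slot, where $\rho_0\ge0$. Then in every market*
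$$\mathrm{REV}\ge\rho_0\,\mathrm{OPT}-4\bar v(\tau+N)T^{2/3}.$$
*In particular, $\rho\ge\rho_0$.*

*Proof.* In a stationary market, let $P$ be the transition matrix and $\bar R$ the stationary revenue. Let $\phi(s)$ be the expected sum of $R-\bar R$, starting from state $s$, before the state in (i) is reached. Then $|\phi|\le\bar v\tau$ and $\phi=R-\bar R+P\phi$. By telescoping, $n$ slots earn at least $n\rho_0R^*-2\bar v\tau$ from any initial state.

In a general market, cut time into at most $2T^{2/3}$ blocks of length at most $n=\lceil T^{1/3}\rceil$. Couple each block with the stationary market given by its first demand curve, whose $R^*$ is the largest in the block. Let $\delta$ be the decrease of demand during the block, summed over the prices of the $N$ states. The coupling fails with probability at most $n\delta$, which costs at most $\bar vn^2\delta$. The values $\delta$ sum to at most $N$ over all blocks, and the bound follows. Finally, $\mathrm{OPT}\ge T$. □

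## 3 Online Pricing Mechanism Design

This section proves our main result. Let
$$\kappa=\int_0^\Lambda(1-e^{-x})\,dx=\ln\bar v-1+1/\bar v .$$

**Theorem 3.1.**

*(a) As $\beta\to0$, the supremum of $\rho$ over memoryless mechanisms is*
$$1-(1+o(1))\sqrt{(1-1/\bar v)\,\beta\ln(1/\beta)}.$$

*(b) As $N\to\infty$, the supremum of $\rho$ over mechanisms with at most $N$ states is*
$$1-(1+o(1))\sqrt{\kappa\ln N/N}.$$

Inverting (b) gives the number of states quoted in the abstract. We begin with a simple mechanism whose loss has the right order.

### 3.1 A Simple Case: The Optimal Order

Let $m=2\lceil\sqrt{\ln(1/\beta)/\beta}\,\rceil$, and let $K$ be the largest odd integer not exceeding $H$. The states of Zigzag are the even indices in $[-2m,K-m-1]$ and the odd indices in $[-m+1,K]$. Their number is $N=\Theta(1/\beta)$.

**Algorithm 1: Zigzag (one slot, in state k)**

```
Offer p̂_k, and let x ∈ {0, p̂_k} be the payment;
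With probability (v̄ + x)/(3v̄) set j ← m − 1, otherwise j ← m + 1;
if k is even then k' ← k + j else k' ← k − j;
if k' is a state then k ← k';
```

The price alternates between the two ends of a window. A payment at either end tends to pull the window toward that end.

**Theorem 3.2.** *Zigzag has ratio $1-O(\sqrt{\beta\ln(1/\beta)})$. If every slot's revenue curve is unimodal (non-decreasing, then non-increasing), then*
$$\mathrm{REV}\ge\big(1-O(\sqrt{\beta\ln(1/\beta)})\big)\mathrm{OPT}-O(\beta^{-2}T^{2/3}).$$

*Proof.* Fix a stationary market. Write
$$R_k=R(\hat p_k),\qquad \sigma_k=\frac{\bar v+R_k}{3\bar v}\in[\tfrac13,\tfrac23],\qquad \psi_k=\ln\frac{\sigma_k}{1-\sigma_k}.$$
As a function of $R_k$, the quantity $\psi_k$ has slope between $4/(3\bar v)$ and $3/(2\bar v)$. Since demand is non-increasing,
$$R_j-R_i\le\hat p_j-\hat p_i\le\bar v(j-i)h\qquad(i\le j\le H).\tag{1}$$
Hence $(R_k)$ has total variation at most $2\bar v$, and $(\psi_k)$ has total variation at most $3$.

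*Stationary distribution.* The chain is a random walk on the path
$$-2m,\ -m+1,\ -2m+2,\ -m+3,\ \dots,\ K-m-1,\ K.$$
For even $k$, detailed balance on the edges of this path reads
$$\pi_k(1-\sigma_k)=\pi_{k+m+1}(1-\sigma_{k+m+1}),\qquad\pi_{k+2}\sigma_{k+2}=\pi_{k+m+1}\sigma_{k+m+1}.\tag{2}$$
So $f_k=\pi_k(1-\sigma_k)$ satisfies $\ln(f_{k+2}/f_k)=\psi_{k+m+1}-\psi_{k+2}$.

Put $W_k=\psi_{k+1}+\psi_{k+3}+\dots+\psi_{k+m-1}$. From $k$ to $k+2$, the difference $\ln f_k-W_k$ changes by $\psi_{k+1}-\psi_{k+2}$. The variation bound therefore gives
$$\pi_k/\pi_l\le2e^3\,e^{W_k-W_l}\qquad\text{for all even states }k,l.\tag{3}$$

*Even states.* Let $k^*\in[0,H]$ maximize $R_k$, and put $\hat R=R_{k^*}\ge R^*-\bar vh$. Let $l$ be the even member of $\{k^*-m-2,k^*-m-1\}$, which is a state. By (1), every index occurring in $W_l$ has revenue at least $\hat R-\bar v(m+1)h$. Every index occurring in $W_k$ has revenue at most $R_k+\bar v(m-1)h$.

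Thus, if $\hat R-R_k\ge2\bar vmh+3\bar v\ln N/m$, then $W_k-W_l\le-2\ln N$, and (3) gives $\pi_k\le2e^3/N^2$. It follows that
$$\sum_{k\text{ even}}\pi_k(\hat R-R_k)\le2\bar vmh+\frac{3\bar v\ln N}{m}+\frac{2e^3\bar v}{N}.\tag{4}$$

*Odd states.* For every state,
$$\pi_k(\hat R-R_k)=3\bar v\,\big[\sigma_{k^*}\pi_k(1-\sigma_k)-(1-\sigma_{k^*})\pi_k\sigma_k\big].$$
By (2), the sum over odd states exceeds the sum over even states by at most $3\bar v\pi_{-2m}$. Revenue increases below price $1$, so $f_{-2m}\le f_{-2m+2}\le\dots\le f_{-m}$. This gives $\pi_{-2m}\le4/m$. Together with (4), the stationary loss is $O(mh+\ln N/m)=O(\sqrt{\beta\ln(1/\beta)})$.

*Hitting times.* Each move along the path has probability at least $1/3$, so Lemma 2.1 applies with $\tau=N3^N$. This proves the first claim.

Now suppose $R$ is unimodal, and consider the increment $W_{k+2}-W_k=\psi_{k+m+1}-\psi_{k+1}$. It is non-negative while $k+m+1\le k^*$, non-increasing while $k+1\le k^*\le k+m+1$, and non-positive afterwards. So $W$ is unimodal. Adjacent states have masses within a factor $2$, so by (3), $\pi$ is within a constant factor of a unimodal sequence along the path.

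The expected time to cross an edge toward the mode equals the mass behind the edge divided by the stationary flow across it. This is $O(N)$, so $\tau=O(N^2)$. The proof of Lemma 2.1 uses only demand curves that occur in the market, and the second claim follows. □

### 3.2 General Case: The Optimal Constant

Gauntlet runs a sequence of tests. When all of them succeed, it parks at one price for a long time.

Fix an integer $J\ge2$ and a small *cell width* $b$. Put
$$a=Jb,\qquad c=\Big\lceil\frac{2\ln(1/a)}{Ja}\Big\rceil,\qquad c'=\lceil c/J\rceil,\qquad M=Jc,\qquad\lambda=b^2 .$$
The loss will be about $a$. Limits are taken as $b\to0$ with $J$ fixed, uniformly over demand curves.

The *cells* are the integers in $\mathcal C=\{-J,\dots,\lfloor\Lambda/b\rfloor-1\}$. Let $p_y=e^{yb}$. A cell $y\ge0$ is *real* and owns the prices in $[p_y,p_{y+1})$. A cell $y<0$ is *virtual*. It owns no states and stands for price $1$, whose revenue is known.

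Every cell has two pass-or-fail tests: a *main gate* of strength $c$ and a *final gate* of strength $c'$. A virtual gate of strength $g$ makes no offer and passes with probability $\bar v^{-g}$. Real gates are constructed in Lemma 3.3. Each real cell also has a parking state with price $p_y$. The parking parameter $D$ is chosen in Section 3.3.

**Algorithm 2: Gauntlet**

```
1. Choose y uniformly among the cells with y ≡ 0 (mod J);
2. Run the main gate of y;
   if y ≢ J − 1 (mod J) then
       replace y by y + 1 or y + 1 − J, by a fair coin, and repeat step 2;
3. Choose z uniformly in {y − J², …, y + J²}; run the final gate of z;
4. Park in cell max{z, 0}; after each offer, go to step 1 with probability 1/D;

If a gate fails, or y or z is not a cell, go to step 1.
```

Step 2 needs no counter, because $y\bmod J$ records how many gates have been passed. The backward jump lets it cover *any* $J$ consecutive cells, so overlapping windows share the same states. Step 3 then selects a good price near the window, using comparatively few states.

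Operations that make no offer are merged into the transition between two slots. They terminate almost surely, since each attempt has a positive probability of parking through virtual cells alone.

### 3.3 Theoretical Analysis of Gauntlet

We establish three properties: *cheap gates*, *accurate parking* and a *small state budget*.

Fix a stationary market. On $(0,\bar v]$, let $\tilde S=\lambda+(1-\lambda)S$. For a real cell, define
$$r_y=\ln\max\{p_y\tilde S(p_y),\,e^{-1/J}\},\qquad\underline r_y=\ln\big(p_y\tilde S(p_{y+1})\big).$$
For a virtual cell, put $r_y=\underline r_y=0$. Let $r^*=\ln\max_pp\tilde S(p)$. Then $r^*\ge\ln R^*\ge0$ and $r_y\le r^*$.

#### Cheap Gates

A gate of strength $g$ should pass with probability proportional to the $g$-th power of the revenue. Requiring $g$ consecutive sales would take $g$ states. Fewer suffice, because revenues well below $1$ need not be measured accurately.

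**Lemma 3.3.** *Let $y$ be a real cell and $g\ge1$ an integer. Put $s_y=e^{-1/J}/p_y$ and $n=\lceil g(1-s_y)\rceil$. Any $n$ states with prices in the cell can be wired into a gate whose pass probability $q$ satisfies*
$$e^{g\underline r_y}\le\bar v^{\,g}q\le2e^{gr_y}.\tag{5}$$
*Its expected duration is bounded independently of $S$.*

*Proof.* Let $w_i=\binom gi\big(\frac{1-\lambda}{\lambda}\big)^i$ for $0\le i\le n$. The gate proceeds in rounds. Each round draws $I\in\{0,\dots,n\}$ with probabilities proportional to $w_i$.

- If $I=0$, the gate ends, and it passes with probability $(p_y/\bar v)^g$. Otherwise it enters state $1$.
- In state $j$, an acceptance starts a new round. A rejection *clears* the state with probability $\lambda$, and otherwise the offer is repeated.
- When state $j$ is cleared, the gate fails if $I=j$, and moves to state $j+1$ otherwise.

The value $I$ need not be stored: on clearing state $j$, the gate fails with probability $w_j/(w_j+\dots+w_n)$. Each state is left with probability at least $\lambda$ per slot, and each round has a fixed positive probability of $I=0$. This bounds the expected duration.

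Let $S_j$ and $\tilde S_j$ be the values of $S$ and $\tilde S$ at the price of state $j$, and let $\zeta_j=(1-\tilde S_j)/\tilde S_j$. Once entered, state $j$ is cleared with probability
$$\frac{\lambda(1-S_j)}{S_j+\lambda(1-S_j)}=\frac{\lambda}{1-\lambda}\,\zeta_j .$$
So a round draws $I=i$ and ends the gate with probability proportional to $\binom gi\zeta_1\cdots\zeta_i$. Therefore
$$q=\frac{(p_y/\bar v)^g}{\sum_{i=0}^n\binom gi\zeta_1\cdots\zeta_i}.$$

This expression is non-decreasing in every $\tilde S_j$. If all $\tilde S_j$ equal $s$, its denominator is $s^{-g}\Pr[\mathrm{Bin}(g,1-s)\le n]$. Taking $s=\tilde S(p_{y+1})$ gives the lower bound in (5).

For the upper bound, take $s=\max\{\tilde S(p_y),s_y\}$. The binomial then has mean at most $n$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ [Kaas and Buhrman, 1980], so the denominator is at least $s^{-g}/2$. □

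Virtual gates also satisfy (5).

#### Accurate Parking

**Theorem 3.4.** *For all sufficiently small $b$ and a suitable $D$, Gauntlet has ratio at least $1-(1+5/J)a$.*

*Proof.* We first record two facts.

(A) *There is a cell $y^*\ge-1$ with $\underline r_{y^*-i}\ge r^*-(i+2)b$ for $0\le i<J$.*

Let $p^*\in[1,\bar v]$ maximize $p\tilde S(p)$, and take $y^*=\lfloor\ln p^*/b\rfloor-1$. For $y=y^*-i$ we have $p_{y+1}\le p^*$ and $p_y\ge p^*e^{-(i+2)b}$. This proves (A) for real cells. For virtual cells, $0\ge yb\ge\ln p^*-(i+2)b\ge r^*-(i+2)b$.

(B) *If $r_y>-1/J$, then some cell $z\in\{y-1,y\}$ has $\underline r_z\ge r_y-b$.*

Take $z=y-1$ if $y\ge0$, and $z=y$ otherwise.

An *attempt* starts at step 1 and *succeeds* if it reaches step 4. Imagine that its route $y_0,\dots,y_{J-1}$ and its final cell $z$ are drawn in advance. Given these, the success probability is the product of $J+1$ pass probabilities, or zero if some index is not a cell. Define
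$$\hat r=\max_ir_{y_i},\qquad U=r^*-\hat r,\qquad V=\max\{\hat r-r_z,0\}.$$

*The route is good.* The window $\{y^*-J+1,\dots,y^*\}$ contains one multiple of $J$. One route starts there, climbs to $y^*$, and, if cells remain, jumps to $y^*-J+1$ and climbs again. It covers the window exactly.

This route, together with $z=y^*$, is drawn with probability at least $2^{-J}/(|\mathcal C|(2J^2+1))$. We have $\sum_{i<J}(i+2)=J(J+3)/2$ and $c'\le M$. So (A) and (5) give
$$\Pr[\text{success}]\ge\frac{2^{-J}}{|\mathcal C|(2J^2+1)}\Big(\frac{e^{r^*}}{\bar v}\Big)^{M+c'}e^{-M(J+7)b/2}.\tag{6}$$
The upper bound in (5) gives
$$\Pr[\text{success},\,U\ge t]\le2^{J+1}\Big(\frac{e^{r^*}}{\bar v}\Big)^{M+c'}e^{-Mt}.$$

Condition on success from now on. With $C=2^{2J+1}(2J^2+1)$, we obtain
$$\Pr[U\ge t]\le C|\mathcal C|\,e^{-M(t-(J+7)b/2)}.\tag{7}$$
Since $|\mathcal C|=O(1/a)$ and $M\ge2\ln(1/a)/a$, integration yields
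$$\mathbb E[U]\le\frac{(J+7)b}{2}+\frac{1+\ln(C|\mathcal C|)}{M}\le a+\frac{7a}{2J}+o(a).$$

*The final cell is good.* Fix a route with $U<1/(2J)$. Its best cell is within distance $(J-1)^2$ of its last cell. By (B), step 3 can therefore choose a cell with $\underline r_z\ge\hat r-b$. Given the route and success, $z$ is distributed in proportion to the pass probability of its final gate. Hence, for $t>0$,
$$\Pr[V\ge t\mid\text{route}]\le2(2J^2+1)\,e^{-c'(t-b)}.\tag{8}$$
As $1/c'=o(a)$, this gives $\mathbb E[V\mid\text{route}]\le a/J+o(a)$.

*Revenue.* By (7) and (8), both $U$ and $V$ are below $1/(2J)$, except with probability $o(a)$. In that case $r_z\ge r^*-U-V>-1/J$. The parking price $p$ then satisfies $p\tilde S(p)=e^{r_z}$, so
$$R(p)\ge R^*(1-U-V)-\bar v\lambda .$$
The expected revenue per parked slot is thus at least $R^*\big(1-a-\frac{9a}{2J}-o(a)\big)$.

By (6), $r^*\ge0$ and Lemma 3.3, the expected time between parkings has a bound $\tau_0$ independent of $S$ and $D$. Take $D\ge\max\{1,\tau_0/a^2\}$. Then at most an $a^2$ fraction of the time is spent outside parking, which gives hypothesis (ii) of Lemma 2.1.

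Hypothesis (i) holds for the parking state of cell $0$. Indeed, each attempt reaches it through virtual cells with a positive probability that does not depend on $S$. □

#### Small State Budget

By Lemma 3.3, a real cell $y$ uses at most
$$(c+c')(1-s_y)+3\le\Big(1+\frac1J+o(1)\Big)\frac{2\ln(1/a)}{a^2}\;b\,\Big(1-\frac{e^{-1/J}}{p_y}\Big)\tag{9}$$
states.

For part (a) of Theorem 3.1, let $b$ be the least multiple of $h$ such that
$$a=Jb\ge\Big(1+\frac1J\Big)\sqrt{(1-e^{-1/J}/\bar v)\,\beta\ln(1/\beta)}.$$
The two sides are asymptotically equal, and $2\ln(1/a)\sim\ln(1/\beta)$. So (9) is less than $b/h$ for small $\beta$. Each real cell contains exactly $b/h$ grid prices, including $p_y$. Its states can therefore receive distinct grid prices, which makes Gauntlet memoryless.

For part (b), let $\kappa_J=\int_0^\Lambda(1-e^{-1/J-x})\,dx$ and $a=(1+1/J)\sqrt{\kappa_J\ln N/N}$. Summing (9) over the real cells gives at most $(1+o(1))N/(1+1/J)<N$ states.

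In both cases, we apply Theorem 3.4 and then let $J\to\infty$. This proves that the ratios in Theorem 3.1 are achievable.

### 3.4 Optimality

We now show that no mechanism does better. The idea is to hide a small revenue peak where the mechanism has too few states to respond to it.

We use the Markov chain tree theorem [Leighton and Rivest, 1986]. For a finite irreducible chain, it says that $\pi(s)$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of its transition probabilities. Write $\operatorname{logit}q=\ln\frac q{1-q}$.

**Lemma 3.5.** *Let $\pi$ and $\pi'$ be a mechanism's long-run expected state frequencies under stationary demand curves $S$ and $S'$. Let $E$ be the set of states $s$ at whose price $p(s)$ the curves differ, and suppose both curves take values in $(0,1)$ there. Then $\pi'\le e^{\Delta}\pi$, where*
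$$\Delta=\sum_{s\in E}\big|\operatorname{logit}S'(p(s))-\operatorname{logit}S(p(s))\big|.$$

*Proof.* Modify the mechanism so that it restarts from its initial distribution with probability $\epsilon$ in each slot. Both chains are then irreducible on the same set of reachable states.

Every transition probability out of $s$ is a non-negative linear combination of the demand at $p(s)$ and its complement. For $s\in E$, replacing $S$ by $S'$ therefore multiplies it by a factor between $S'/S$ and $(1-S')/(1-S)$. This interval contains $1$, so it also covers the case in which $s$ is the root of a tree and contributes no factor. The logarithm of the ratio of its endpoints is the term of $\Delta$ belonging to $s$.

Hence all tree weights are multiplied by factors in a common interval $[\alpha,\alpha e^\Delta]$. This proves the claim for the modified chains. As $\epsilon\to0$, their stationary distributions converge to $\pi$ and $\pi'$. □

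**Theorem 3.6.** *Let $a>0$, let $X\subseteq(0,\Lambda-a]$ be an interval of positive length, and let $G=\int_X(1-e^{-x})\,dx$. If a finite-state mechanism has at most $n$ states with log-price in $X+[0,a]$, then*
$$1-\rho\ge(1-e^{-a})\Big(1-\frac aG\,e^{na^2/(2G)}\Big).$$
*This holds even if only stationary markets with unimodal revenue curves are allowed.*

*Proof.* Start from $S(p)=1/p$ on $[1,\bar v]$. For $x\in X$, let $S_x(e^u)=e^{-x}$ when $u\in I_x=[x,x+a]$, and let $S_x=S$ elsewhere. This is a demand curve with unimodal revenue. Its optimal revenue is $e^a$, and log-prices outside $I_x$ earn at most $1$.

Let $\pi$ and $\pi_x$ be the long-run distributions of the log-price under $S$ and $S_x$. Then
$$1-\rho\ge(1-e^{-a})(1-\mu),\qquad\text{where }\mu=\inf_{x\in X}\pi_x(I_x).$$

It remains to bound $\mu$, which we may assume is positive. Let $u_s$ be the log-price of state $s$. The derivative of $\operatorname{logit}e^{-u}$ is $-1/(1-e^{-u})$, so Lemma 3.5 gives
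$$\ln\mu\le\ln\pi(I_x)+\frac1{1-e^{-x}}\sum_{s:\,u_s\in I_x}(u_s-x).$$
Average this inequality over $X$ with density $(1-e^{-x})/G$. Since $\int\pi(I_x)\,dx\le a$, Jensen's inequality bounds the first term by $\ln(a/G)$. Each of the at most $n$ relevant states contributes at most $a^2/(2G)$ to the second term. Thus $\mu\le(a/G)e^{na^2/(2G)}$. □

*Completing the proof of Theorem 3.1.* Fix $\delta\in(0,1)$. For part (a), take
$$a=(1-\delta)\sqrt{(1-1/\bar v)\,\beta\ln(1/\beta)},\qquad\xi=1/\ln(1/\beta),\qquad X=[\Lambda-a-\xi,\ \Lambda-a].$$
A memoryless mechanism allows $n\le(\xi+a)/h+1\sim\xi/\beta$, and $G\sim\xi(1-1/\bar v)$. Therefore
$$\frac aG\,e^{na^2/(2G)}\le\beta^{(1-(1-\delta)^2)/2+o(1)}\to0.$$

For part (b), take $a=(1-\delta)\sqrt{\kappa\ln N/N}$, $X=(0,\Lambda-a]$ and $n=N$. Then $G\to\kappa$, and the same quantity is $N^{-(1-(1-\delta)^2)/2+o(1)}\to0$.

In both cases $1-\rho\ge(1-o(1))a$, uniformly over mechanisms. Letting $\delta\to0$ finishes the proof. □

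## 4 Comparison with Biased-UCB

We now evaluate Biased-UCB by the same criterion. The mechanism gives weight $\gamma^j$ to a response that is $j$ slots old. Let $A_k$ be the total weight of acceptances at indices $\ge k$, and $B_k$ the total weight of rejections at indices $\le k$. Let $n_k$ be the unweighted number of these responses. After offering every price once, Biased-UCB offers an index maximizing
$$u_k+\sqrt{c_0\ln(t-1)/n_k},\qquad\text{where }u_k=\hat p_k\,\frac{A_k}{A_k+B_k}.$$

A lower price inherits the sales of a higher price, but not its rejections. As a result, the mechanism keeps undercutting itself.

**Theorem 4.1.** *Fix $\beta$ and $c_0$, and let $\gamma\in(0,1]$ depend arbitrarily on $T$. In any stationary market, every price with*
$$1-S(\hat p_k)>\beta\bar v\,S(\hat p_k)\tag{10}$$
*is offered $o(T)$ times in expectation. Consequently, Biased-UCB has $\rho\le1/\bar v+\beta$.*

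*Proof.* If (10) holds for $k$, then $k\ge1$, and (10) holds for all higher indices. By downward induction, assume that those indices are offered $o(T)$ times in expectation. Write $s=S(\hat p_k)$.

Call an offer of $k$ *late* if $k$ has already been offered at least $\sqrt T$ times. Its exploration bonus is then at most $\theta=\sqrt{c_0\ln T/\sqrt T}=o(1)$. Since $u_0=1$, every late offer satisfies
$$u_k\ge1-\theta,\qquad u_k\ge u_{k-1}-\theta.\tag{11}$$
Let $Q$ be the number of late offers. It suffices to show $\mathbb E[Q]=o(T)$ along sequences of horizons on which $\gamma$ converges.

*Case 1: the limit is below $1$.* Fix $L$ such that $\gamma^L\bar v<1/2$ for large $T$. Since $A_k+B_k\le\gamma/(1-\gamma)$, a rejection at $k$ multiplies $u_k$ by at most $\gamma$. Only an acceptance at an index $\ge k$ can increase $u_k$.

Call an offer *exceptional* if it is above $k$, or is an offer of $k$ that is not late. The expected number of exceptional offers is $o(T)$. Suppose $L$ consecutive offers of $k$ are rejected with no exceptional offer in between. Then $u_k<1/2$, and by (11) no late offer occurs before the next exceptional offer.

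Each offer of $k$ is rejected with probability $1-s>0$, independently of the past. So each exceptional offer is followed by $O(1)$ late offers in expectation before the next exceptional one. Hence $\mathbb E[Q]=o(T)$.

*Case 2: $\gamma\to1$.* Let $\ell=\min\{T,\lceil1/(1-\gamma)\rceil\}$, which tends to infinity. At slot $t$, let $\alpha_t$ and $\nu_t$ be the weights of the acceptances and rejections at exactly $k$. Let $\chi_t$ be the weight of the offers above $k$.

We have $A_{k-1}\ge A_k$ and $B_{k-1}=B_k-\nu_t$. At a late offer, (11) gives $A_k>0$ and $u_k\ge(1-\theta)u_{k-1}$. Therefore
$$\frac{A_k+B_k-\nu_t}{A_k+B_k}\ge\frac{1-\theta}{1+\beta}.$$
By (11) we also have $A_k+B_k\le\bar vA_k/(1-\theta)$. As $A_k\le\alpha_t+\chi_t$, it follows that
$$\nu_t\le(\beta\bar v+o(1))(\alpha_t+\chi_t).$$

Put $Z_t=s\nu_t-(1-s)\alpha_t$. By (10), the last inequality implies
$$\alpha_t+\nu_t=O(\chi_t+|Z_t|)\qquad\text{at every late offer.}\tag{12}$$
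The variable $Z_t$ is a weighted sum of martingale differences bounded by $1$, so $\mathbb E[Z_t^2]\le\ell$. By the induction hypothesis, $\mathbb E\sum_t\chi_t=o(T\ell)$. Thus the left side of (12), summed over late offers, has expectation $o(T\ell)$.

Now cut time into at most $2T/\ell$ blocks of length at most $\ell$. For large $T$, any two late offers in the same block contribute at least $\gamma^\ell\ge1/4$ to that sum. By convexity, the sum is at least $\frac18\big(Q^2\ell/(2T)-Q\big)$. Hence $\mathbb E[Q^2]=o(T^2)$, which completes the induction.

Finally, let the valuation be $\bar v$ with probability $s<1/(1+\beta\bar v)$, and $1$ otherwise. Every $k\ge1$ satisfies (10). So $\mathrm{REV}\le T+o(T)$, while $\mathrm{OPT}\ge\bar vsT$. Letting $s\to1/(1+\beta\bar v)$ gives $\rho\le1/\bar v+\beta$. □

This does not conflict with the general-case guarantee of Mao *et al.* [2018], whose dispersion assumption excludes stationary markets. It agrees with their empirical observation that the offered prices follow the lower edge of the valuations. As the grid is refined, the ratio of Biased-UCB tends to at most $1/\bar v$, while that of Zigzag tends to $1$.

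## 5 Related Works

Kleinberg and Leighton [2003] established the basic regret bounds for posted prices with unrestricted memory. Hiding a small peak in a flat revenue curve, as in Theorem 3.6, is a standard device in that literature. Mao *et al.* [2018] proposed the model studied here. Romano *et al.* [2021] considered discounted valuations for a single unit. Paes Leme *et al.* [2021] priced against a moving valuation, and Jiang and Zhao [2026] studied non-stationary parametric demand. None of these works restricts the seller's memory.

In finite-memory statistics, Hellman and Cover [1970] solved binary hypothesis testing, and Cover and Hellman [1970] solved the two-armed bandit with two known hypotheses. The rarely exited states that we use for parking come from their work. Leighton and Rivest [1986] used the tree theorem to prove memory lower bounds, and Lemma 3.5 combines their method with the likelihood-ratio argument of Hellman and Cover. Berg *et al.* [2023] survey the area.

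The closest mechanisms we know are the bandit automata of Liu and Halpern [2020]. Their aspiration-level protocol stores an arm, a target and a counter. When prices and targets have resolution $\varepsilon$, it uses order $\varepsilon^{-2}$ states for each value of the counter. They assume stationary arms and show that no automaton is exactly optimal. Theorem 3.1 gives the asymptotically exact trade-off for pricing, over a continuum of prices and under discounting. Other works bound the memory of bandit algorithms in words or bits [Liau *et al.*, 2018; Zhu and Huang, 2025; Lyu and Huang, 2026]. A constant factor in bits is a polynomial factor in states, so bounds at that precision do not decide whether the price alone is enough memory.

Our mechanisms also draw on earlier ideas. Zigzag is a finite-difference scheme in the spirit of Kiefer and Wolfowitz [1952], and the use of noise to reach global optima appears in Gelfand and Mitter [1991]. Selecting an option through repeated successes, as Gauntlet does, is the idea behind the Bernoulli races of Dughmi *et al.* [2017]. The shared sliding windows and the truncated binomial gates, which yield the optimal constants, are new to our knowledge.

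## 6 Conclusion

In this paper, we have shown that a seller facing unknown time discounting valuations can earn nearly optimal long-run revenue while remembering only the current price. We have determined the optimal loss to first order, both for memoryless mechanisms and for a given number of states. We have also shown that the worst-case ratio of Biased-UCB is close to trivial. We have not determined whether the optimal constants can be attained within a polynomial horizon, or by deterministic mechanisms.

## References

[Berg *et al.*, 2023] T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

[Cover and Hellman, 1970] T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16(2), 1970.

[Dughmi *et al.*, 2017] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

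[Gelfand and Mitter, 1991] S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, 29(5), 1991.

[Hellman and Cover, 1970] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

[Jiang and Zhao, 2026] F. Jiang and Z. Zhao. On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115, 2026.

[Kaas and Buhrman, 1980] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.

[Kiefer and Wolfowitz, 1952] J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23(3), 1952.

[Kleinberg and Leighton, 2003] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

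[Leighton and Rivest, 1986] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6), 1986.

[Liau *et al.*, 2018] D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. In *AISTATS*, 2018.

[Liu and Halpern, 2020] X. Liu and J. Y. Halpern. Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits. In *UAI*, 2020.

[Lyu and Huang, 2026] Z. Lyu and Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

[Mao *et al.*, 2018] W. Mao, Z. Zheng, F. Wu, and G. Chen. Online pricing for revenue maximization with unknown time discounting valuations. In *IJCAI*, 2018.

[Paes Leme *et al.*, 2021] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Learning to price against a moving target. In *ICML*, 2021.

[Romano *et al.*, 2021] G. Romano, G. Tartaglia, A. Marchesi, and N. Gatti. Online posted pricing with unknown time-discounted valuations. In *AAAI*, 2021.

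[Zhu and Huang, 2025] X. Zhu and Z. Huang. Lipschitz bandits in optimal space. In *ICLR*, 2025.
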